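# SALVO: Linear Speedup from Simultaneous Trades in the Configuration Model of Vertex-Labeled Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We present SALVO, two Markov chains that sample vertex-labeled hypergraphs with prescribed degrees and edge sizes by performing many Curveball trades at once. The VaLUH samplers of Abuissa and Riondato perform one trade per step, and accept it based on edge multiplicities that any other trade may change. We remove this dependence while keeping the stationary distribution exactly uniform, and prove a linear speedup on every input. If a statistic has autocorrelation time $\tau$ under VaLUH-e on hypergraphs with $m$ edges, then it has autocorrelation time $\Theta(1+\tau/m)$ under SALVO-e, with absolute constants. The same holds for relaxation times. Our second chain, SALVO-d, never rejects a trade and achieves the corresponding speedup over VaLUH-d. For edge-labeled hypergraphs, our argument lowers the general bound on the relaxation time of Global Curveball from $\binom m2$ to $m+4$, which is optimal up to the additive constant.

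**Keywords:** Null Model, Parallel Markov Chain Monte Carlo, Relaxation Time

## 1 Introduction

Group interactions, such as emails or co-sponsored bills, are recorded as hypergraphs, and the same group often appears many times. To decide whether a pattern in such data is significant, one compares the data with random hypergraphs that have the same degrees and edge sizes. In the configuration model for Vertex-Labeled Hypergraphs (VLHs) [10], the copies of a repeated edge are indistinguishable and all such hypergraphs are equally likely.

The state of the art for sampling from this model is the VaLUH suite of Abuissa and Riondato [1]. At each step, a VaLUH chain redistributes the vertices of two edges with a Curveball trade. It then consults a table of edge multiplicities to decide whether to keep the result. The runs reported in [1] have up to 70 million steps, executed one after another. Launching independent chains does not shorten the time each one needs to forget its start.

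A trade touches only two of the $m$ edges, so we ask: *can all the edges be traded at once, and is a round of $m/2$ simultaneous trades worth $m/2$ steps?*

There are two obstacles. The first is correctness. Trades on disjoint pairs interact through the multiplicities, and the obvious ways to combine them are biased or exponentially slow (Sect. 4.1).

The second is the analysis. Peskun's order, the tool used in [1], compares Dirichlet forms, and no such comparison can establish a linear speedup. If $G$ and $P$ are the transition matrices of a round and of a step, then $I-G\succeq c(I-P)$ forces $c=O(1)$ whenever $P$ leaves some state with constant probability.

**Contributions.** We answer both parts of the question affirmatively, with no assumption on degrees, edge sizes, or multiplicities.

- We introduce *release rules*, a family of auxiliary variables that make simultaneous trades conditionally independent (Sect. 4.2). Two such rules give SALVO-d and SALVO-e.
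- We prove that, for every statistic and up to absolute constants, a round of SALVO-e is worth $m/2$ steps of VaLUH-e. A round of SALVO-d is worth $s/2$ steps of VaLUH-d, where $s$ is the current number of distinct edges (Thm. 4.5). The bounds are two-sided.
- For edge-labeled hypergraphs, we show that $k$ simultaneous trades turn a relaxation time $t$ into one between $t/k$ and $1+\frac{m-2}{m-3}\,t/k$ (Thm. 4.7). The previous range was $[t/k,\,t]$ [8].

## 2 Related Work

Fosdick et al. [12] and Chodrow [10] give sequential samplers for vertex-labeled multigraphs and hypergraphs. Abuissa and Riondato [1] improve on the latter in Peskun's order [18], and show that VaLUH-d and VaLUH-e are incomparable in that order. We therefore treat both. Landry et al. [15] estimate the number of steps needed between samples in the stub-labeled model.

Simultaneous trades were introduced as Global Curveball [6], for settings where the traded objects are labeled. Carstens et al. [7] compare global and single trades experimentally on graphs. For binary matrices, Carstens and Kleer [8, Sect. 4] prove that $k$ simultaneous trades reduce the relaxation time by a factor between $1$ and $k$. Fu, Qin, and Wang [13] bound the relaxation time of single trades by $\binom m2$ for all margins. Updates along random matchings have also been analyzed for specific models, such as the KMP chain [9]. None of these results covers VLHs.

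Another line of work reproduces the trajectory of a sequential chain in parallel by resolving dependencies between its steps [2, 17]. The cost of that approach depends on the strength of the dependencies. SALVO runs a different chain, in which there are none to resolve.

Several of our ingredients are known. Drawing a random permutation of identical objects is half of Jerrum's Burnside process [14], which Diaconis and Howes [11] apply to contingency tables. Writing $j!$ as a moment of an exponential variable is a standard device for such tables [3]. Our proofs use Thomson's principle for flows [16], and an expansion over disjoint and overlapping pairs similar to the one in [5, 13]. To our knowledge, the hybrid rule of Sect. 4.4 and the speedup theorems are new.

## 3 Preliminaries

### 3.1 Hypergraphs and trades

A VLH $H$ is a multiset of non-empty subsets, called edges, of a finite set $V$. We write $H(e)$ for the multiplicity of $e$, $m=\sum_eH(e)$ for the number of edges, and $s(H)$ for the number of distinct edges. Let $\mathcal D$ be the set of VLHs with given vertex degrees and a given multiset of edge sizes, and let $\pi$ be uniform on $\mathcal D$. We assume $|\mathcal D|\ge2$.

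For edges $a$ and $b$, let
$$T(a,b)\doteq\{(c,d):c\cup d=a\cup b,\ c\cap d=a\cap b,\ |c|=|a|\}.$$
These sets partition the ordered pairs of edges. A *Curveball trade* replaces $(a,b)$ with a uniform element $(c,d)$ of $T(a,b)$.

If a trade turns $H$ into $K\ne H$, we call $K$ a *neighbor* of $H$. In this case $a,b,c,d$ are distinct, and $H$ and $K$ determine $\{a,b\}$ and $\{c,d\}$. Let $N_H(a,b)$ be the set of neighbors obtainable by trading $a$ and $b$. That trade produces $K\in N_H(a,b)$ with probability
$$q(H,K)\doteq\frac{1+\mathbb 1(|a|=|b|)}{|T(a,b)|}=q(K,H).$$
Trades connect $\mathcal D$ [1, 10].

### 3.2 The VaLUH chains

Let $s(H,K)\doteq\max\{s(H),s(K)\}$. The transition probabilities between neighbors are [1, Eqs. (13) and (15)]
$$\xi_{\rm E}(H,K)=\frac{q(H,K)\min\{H(a)H(b),K(c)K(d)\}}{\binom m2},\qquad \xi_{\rm D}(H,K)=\frac{q(H,K)}{\binom{s(H,K)}2}.$$
VaLUH-smh induces the same chain on $\mathcal D$ as VaLUH-e.

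A *sweep* is $m/2$ steps of VaLUH-e, or $s/2$ steps of VaLUH-d. Since $s$ varies with the state, we define time in sweeps through the continuous-time chains with symmetric rates
$$\alpha_{\rm E}\doteq\frac m2\,\xi_{\rm E},\qquad \alpha_{\rm D}(H,K)\doteq\frac{s(H,K)}2\,\xi_{\rm D}(H,K)=\frac{q(H,K)}{s(H,K)-1}.\tag{1}$$

### 3.3 Autocorrelation and relaxation times

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\pi)$. Symmetric irreducible rates $\alpha$ define the operator
$$Af(H)\doteq\sum_K\alpha(H,K)(f(H)-f(K)).$$
For a discrete-time chain $P$, we take $A=I-P$. A *statistic* is a non-zero function $f$ on $\mathcal D$, centered to have mean zero. Its *autocorrelation time* is
$$\tau(f)\doteq\frac{\langle f,A^{-1}f\rangle}{\langle f,f\rangle},\qquad\text{where}\quad\langle f,A^{-1}f\rangle=\sup_{h\text{ non-constant}}\frac{\langle f,h\rangle^2}{\langle h,Ah\rangle}.\tag{2}$$

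In discrete time, the average of $f$ along the chain has asymptotic variance $(2\tau(f)-1)\langle f,f\rangle$. Thus $\tau(f)$ governs the accuracy of an empirical p-value, and it is the quantity that Peskun's theorem compares. Its maximum over $f$ is the *relaxation time*, the inverse of the spectral gap. We write $\tau^{\rm step}$ for the chains $\xi$ and $\tau^{\rm sweep}$ for the rates in Eq. (1).

## 4 Algorithms with Simultaneous Trades

All proofs are in Appendix A.

### 4.1 Two attempts that fail

**Fact 4.1.** *Pair up the $m$ edges uniformly at random and propose a trade for each pair.*

1. *If each trade is accepted independently with VaLUH-e's probability $\min\{1,\frac{(H(c)+1)(H(d)+1)}{H(a)H(b)}\}$, the stationary distribution need not be uniform.*
2. *If the combined outcome $K$ is accepted with the Metropolis-Hastings probability $\min\{1,\prod_eK(e)!/\prod_eH(e)!\}$, the relaxation time can be $e^{\Omega(m)}$.*

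### 4.2 Decoupling the trades

Before trading, we let every edge freeze some of its copies and announce a weight. The trades then read the weights, which stay fixed during the round, in place of the multiplicities.

**Definition 4.2.** A *release rule* is a sequence $(\gamma_t)_{t\ge0}$ of measures on $(0,\infty)$ such that, for every $j\ge0$,
$$P_j(t,dw)\doteq\frac{w^{\,j-t}}{(j-t)!}\,\gamma_t(dw),\qquad 0\le t\le j,\tag{3}$$
is a probability distribution. We denote expectation under $P_j$ by $\mathbb E_j$ and write $r\doteq j-t$.

A *round* from the state $H$ works as follows.

1. Independently for each possible edge $e$, draw $(t_e,w_e)$ from $P_{H(e)}$. Freeze $t_e$ copies of $e$ and *release* the other $r_e$.
2. List the $R\doteq\sum_er_e$ released copies in uniformly random order $x=(x_1,\dots,x_R)$. Form the pairs $(x_{2i-1},x_{2i})$ for $i\le R/2$.
3. Independently for each pair $(a,b)$, propose a trade to $(c,d)$ and accept it with probability $\min\{1,w_cw_d/(w_aw_b)\}$.

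If $H(e)=0$, the weight $w_e$ only needs to be drawn when $e$ is proposed. All pairs that propose $e$ in the round share this weight.

**Lemma 4.3.** *For every release rule, the transition matrix $G$ of a round is symmetric and positive semidefinite. In particular, $\pi$ is stationary.*

### 4.3 SALVO-d: trading without rejections

SALVO-d uses the following rule. For an edge of multiplicity $j$, draw a uniform permutation of its $j$ copies, release the fixed points, and set $w=1$.

All weights are equal, so every trade is accepted. A random permutation has one fixed point on average, so a round performs at most $s(H)/2$ trades in expectation, however large the multiplicities are.

The permutation need not be generated. Let $\delta_t$ be the fraction of permutations of $t$ objects that have no fixed point, with $\delta_0=1$. Then $r$ copies are released with probability $\delta_{j-r}/r!$. Rejection sampling from a Poisson(1) variable produces $r$ in $O(1)$ expected trials.

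### 4.4 SALVO-e: trading with random weights

VaLUH-e selects an edge in proportion to its multiplicity. To match it, we release all copies of a heavily repeated edge with high probability. For an edge of multiplicity $j$, SALVO-e draws $y$ from the Gamma density $y^je^{-y}/j!$, and then:

- with probability $1-e^{-y}$, it releases all $j$ copies and sets $w=y$;
- otherwise, it releases the fixed points of a uniform permutation and sets $w=1/2$.

Always taking the first branch would also give a correct sampler. Absent edges would then have $\mathbb E_0[1/w]=\infty$, while our analysis needs this moment to be bounded. The second branch suppresses the small weights.

**Lemma 4.4.** *Both procedures are release rules. Let $\theta_j\doteq1$ for SALVO-d and $\theta_j\doteq2/j$ for SALVO-e. For every $j\ge1$,*
$$\mathbb E_j[r/w]=1\qquad\text{and}\qquad\operatorname{Var}_j(r/w)\le\mathbb E_j[r/w^2]\le\theta_j.$$

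Under either rule, a round can perform any single trade and leave everything else unchanged, so both chains are irreducible.

### 4.5 A round is worth a sweep

Let $\tau^{\rm round}$ denote autocorrelation times under $G$.

**Theorem 4.5.** *Compare SALVO-d with VaLUH-d, or SALVO-e with VaLUH-e. For all degrees, all edge sizes, and every statistic $f$,*
$$\max\{1,\tfrac12\tau^{\rm sweep}(f)\}\ \le\ \tau^{\rm round}(f)\ \le\ 1+64\,\tau^{\rm sweep}(f).$$

The upper bound compares the inverses of the Dirichlet forms, which avoids the obstacle described in Sect. 1. We write $f$ as the divergence of the optimal flow of the sequential chain. We then keep only the part of this flow that uses the pairs formed in a round, rescaled so that its divergence is an unbiased estimate of $f$. The variance of the estimate is at most a constant times the energy of the flow, and its squared mean gives the additive $1$.

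**Corollary 4.6.** *Let $s_{\min}$ and $s_{\max}$ be the extreme values of $s(H)$ on $\mathcal D$. For every statistic,*
$$\frac{\tau^{\rm step}_{\rm E}}m\le\tau^{\rm round}_{\rm E}\le1+\frac{128\,\tau^{\rm step}_{\rm E}}m,\qquad\frac{\tau^{\rm step}_{\rm D}}{s_{\max}}\le\tau^{\rm round}_{\rm D}\le1+\frac{128\,\tau^{\rm step}_{\rm D}}{s_{\min}}.$$
*The chain that picks one of the two rules with a fair coin in each round has autocorrelation time at most $2+128\min\{\tau^{\rm sweep}_{\rm D},\tau^{\rm sweep}_{\rm E}\}$. All these bounds also hold for relaxation times.*

*Cost of a round.* Besides independent draws and independent trades, a round needs one shuffle and two groupings of equal edges: one to share the weights and one to recount the multiplicities. With parallel sorting, it takes polylogarithmic depth and work nearly linear in the total size of the distinct and released edges.

A round can also be much cheaper than a sweep on one processor. Suppose edges have at most $\ell$ vertices. As in batched simulations of population protocols [4], the number of pairs of each type $(a,b)$ can be generated with $O(s^2)$ hypergeometric draws. The outcomes for one type are multinomial over at most $4^\ell$ values. A round of SALVO-e therefore takes $O(4^\ell s^2)$ draws from standard distributions, independently of $m$.

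### 4.6 Global Curveball for edge-labeled hypergraphs

Now let the states be sequences of $m$ edges, with given vertex degrees and a given size in each position. Equivalently, they are binary matrices with $m$ rows and fixed margins. The $k$-Curveball chain [8] trades $k$ uniformly random disjoint pairs per step, and Global Curveball is the case $k=\lfloor m/2\rfloor$. Let $\tau_k$ and $t_k$ be its autocorrelation and relaxation times. No release rule is needed here, and our argument gives the sharp constant.

**Theorem 4.7.** *For $m\ge4$, $1\le k\le m/2$, all margins, and every statistic $f$,*
$$\frac{\tau_1(f)}k\le\tau_k(f)\le1+\frac{m-2}{m-3}\cdot\frac{\tau_1(f)}k.$$
*For Global Curveball, $t_1/k\le t_k\le t_1/k+4\le m+4$, and some margins have $t_k\ge m-1$.*

## 5 Conclusions and Future Work

Repeated edges do not force trades to be sequential. On every input, a round of SALVO decorrelates every statistic as well as a sweep of the corresponding VaLUH chain, up to absolute constants and a floor of one round.

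Our bounds for VLHs are relative, and do not show that either family of chains mixes rapidly. For total variation distance $\varepsilon$ from a worst-case start, they give only the standard bound of the relaxation time multiplied by $\ln(|\mathcal D|/\varepsilon)$ [16]. Whether worst-case mixing times also enjoy a linear speedup is open. We have not optimized the constant $64$ or evaluated SALVO experimentally.

## References

[1] M. Abuissa and M. Riondato. 2026. VaLUH: Fast algorithms for the configuration model of vertex-labeled undirected hypergraphs. In *KDD '26*.

[2] D. Allendorf, U. Meyer, M. Penschuck, and H. Tran. 2023. Parallel global edge switching for the uniform sampling of simple graphs with prescribed degrees. *J. Parallel Distrib. Comput.* 174.

[3] A. Barvinok. 2008. Enumerating contingency tables via random permanents. *Combin. Probab. Comput.* 17.

[4] P. Berenbrink, D. Hammer, D. Kaaser, U. Meyer, M. Penschuck, and H. Tran. 2020. Simulating population protocols in sub-constant time per interaction. In *ESA*.

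[5] P. Caputo. 2008. On the spectral gap of the Kac walk and other binary collision processes. *ALEA* 4.

[6] C. J. Carstens, A. Berger, and G. Strona. 2018. A unifying framework for fast randomization of ecological networks with fixed (node) degrees. *MethodsX* 5.

[7] C. J. Carstens, M. Hamann, U. Meyer, M. Penschuck, H. Tran, and D. Wagner. 2018. Parallel and I/O-efficient randomisation of massive networks using global Curveball trades. arXiv:1804.08487.

[8] C. J. Carstens and P. Kleer. 2017. Comparing the switch and Curveball Markov chains for sampling binary matrices with fixed marginals. arXiv:1709.07290.

[9] Q. Chen, J. Liu, M. Qin, L. J. Schulman, F. Song, P. Yao, and M. Zhao. 2026. A tale of two walks: From Kac to KMP and back. arXiv:2609.38044.

[10] P. S. Chodrow. 2020. Configuration models of random hypergraphs. *J. Complex Networks* 8.

[11] P. Diaconis and M. Howes. 2025. Random sampling of contingency tables and partitions: Two practical examples of the Burnside process. *Statistics and Computing*.

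[12] B. K. Fosdick, D. B. Larremore, J. Nishimura, and J. Ugander. 2018. Configuring random graph models with fixed degree sequences. *SIAM Review* 60.

[13] W. Fu, Q. Qin, and G. Wang. 2026. Spectral gap for the binary fixed-margin swap chain. arXiv:2606.22636.

[14] M. Jerrum. 1993. Uniform sampling modulo a group of symmetries using Markov chain simulation. In *Expanding Graphs*, DIMACS Series 10.

[15] N. Landry, Y. Luo, and P. S. Chodrow. 2026. Sampling from the hypergraph configuration model. arXiv:2612.22473.

[16] D. A. Levin and Y. Peres. 2017. *Markov Chains and Mixing Times* (2nd ed.). AMS.

[17] H. Liu and Y. Yin. 2022. Simple parallel algorithms for single-site dynamics. In *STOC*.

[18] P. H. Peskun. 1973. Optimum Monte-Carlo sampling using Markov chains. *Biometrika* 60.

## A Proofs

### A.1 The samplers

*Proof of Fact 4.1.* (1) Take four vertices of degree two and four edges of size two. Then $\mathcal D$ consists of three doubled perfect matchings and three 4-cycles.

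From a doubled matching, both pairs consist of disjoint edges with probability $2/3$, and otherwise nothing changes. Each such pair becomes each of the other two perfect matchings with probability $\frac13\cdot\frac14$. The chain thus moves to a 4-cycle with probability $\frac23\big(1-\frac{100+1+1}{144}\big)=\frac7{36}$.

From a 4-cycle, both pairs consist of disjoint edges with probability $1/3$, and otherwise nothing changes. Each such pair becomes a uniform perfect matching, so the chain moves to a doubled matching with probability $\frac19=\frac4{36}$. The doubled matchings therefore have stationary mass $4/11\ne1/2$.

(2) Let $H$ consist of $m/2$ disjoint edges of size two, each doubled. No multiplicity in $\mathcal D$ exceeds two, so a proposal with $z$ edges of multiplicity one is accepted with probability $2^{-z/2}$.

Call a pair *clean* if it consists of different edges $a,b$ whose other copies are not paired with each other. Independently with probability $2/3$, each clean pair proposes two edges that meet both $a$ and $b$, and these have multiplicity one. Given $C$ clean pairs, the acceptance probability is thus at most $(\frac13+\frac23\cdot\frac12)^C=(2/3)^C$.

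If exactly $n$ pairs are not clean, they consist of all copies of some $n$ doubled edges. There are at most $2^m$ choices for these edges. Their copies can be paired without clean pairs in $O(n)^{n/2}$ ways, each of probability at most $1/n!$. Summing over $n>m/4$ gives $\Pr(C<m/4)=m^{-\Omega(m)}$. So $H$ is left with probability $e^{-\Omega(m)}$, and its indicator shows that the spectral gap is $e^{-\Omega(m)}$. □

*Proof of Lemma 4.3.* Draw $H$ from $\pi$ and perform steps 1 and 2. From now on, $\mathbb E$ refers to this experiment. A given list has probability $\prod_er_e!/R!$, so by Eq. (3) the law of $(t,w,x)$ is
$$\frac1{|\mathcal D|\,R!}\prod_e\gamma_{t_e}(dw_e)\prod_{l=1}^Rw_{x_l},$$
restricted to triples whose frozen and listed copies together form an element of $\mathcal D$. Note that $R=m-\sum_et_e$.

Define the *frame* to consist of $t$, $w$, the sets $T_i\doteq T(x_{2i-1},x_{2i})$, and the unpaired copy if there is one. Every choice of one element from each $T_i$ gives a hypergraph in $\mathcal D$. Hence the law $\mu$ of $x$ given the frame is a product, in which pair $i$ has law $\mu_i(c,d)\propto w_cw_d$ on $T_i$.

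Step 3 applies a kernel $M_i$ to pair $i$. The matrix $\mu_i(y)M_i(y,y')$ equals $\min\{\mu_i(y),\mu_i(y')\}/|T_i|$ plus a non-negative diagonal. It is symmetric, and it is positive semidefinite because $\min\{u,v\}=\int_0^\infty\mathbb 1(z<u)\mathbb 1(z<v)\,dz$.

The $M_i$ are therefore commuting self-adjoint operators with spectra in $[0,1]$. With $M\doteq\prod_iM_i$, we have $\langle f,Gh\rangle=\mathbb E[f\cdot Mh]$, which proves the claim. □

Let $L\doteq\sum_i(I-M_i)$. For $l_i\in[0,1]$ we have $1-\sum_il_i\le\prod_i(1-l_i)\le(1+\sum_il_i)^{-1}$. Simultaneous diagonalization within each frame gives
$$L(I+L)^{-1}\preceq I-M\preceq L.\tag{4}$$

*Proof of Lemma 4.4.* A uniform permutation of $j$ objects moves exactly $t$ of them with probability $\delta_t/(j-t)!$. So SALVO-d satisfies Eq. (3), with $\gamma_t$ a mass $\delta_t$ at $w=1$.

In SALVO-e, the second branch has probability $2^{-j-1}$. So Eq. (3) holds with $\gamma_t$ a mass $2^{-t-1}\delta_t$ at $w=1/2$, plus the density $e^{-w}-e^{-2w}$ when $t=0$.

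For $j\ge1$ and $g\ge0$, Eq. (3) gives
$$\mathbb E_j[(r/w)\,g(t,w)]=\mathbb E_{j-1}[g(t,w)].\tag{5}$$
Hence $\mathbb E_j[r/w]=1$ and $\mathbb E_j[r/w^2]=\mathbb E_{j-1}[1/w]$. Also,
$$\mathbb E_j[(r/w)^2]=\mathbb E_{j-1}[(r+1)/w]\le1+\mathbb E_{j-1}[1/w].$$

It remains to check that $\mathbb E_i[1/w]\le2/(i+1)$ for SALVO-e. For $i=0$ the value is $1+\ln2$. For $i\ge1$, using $2^i\ge i+1$, it is
$$2^{-i}+\frac{1-2^{-i}}i\le\frac1i+\frac{i-1}{i(i+1)}=\frac2{i+1}.\qquad\square$$

### A.2 The lower bound in Theorem 4.5

Since $G\succeq0$, we have $\tau^{\rm round}\ge1$. Let $A$ be the operator of the rates $\alpha$ in Eq. (1). By Eq. (2), it suffices to show $I-G\preceq2A$. By Eq. (4),
$$\langle h,(I-G)h\rangle\le\mathbb E[h\cdot Lh]=\frac12\sum_{H,K}\pi(H)\beta(H,K)(h(H)-h(K))^2,$$
where $\pi(H)\beta(H,K)=\mathbb E[\mathbb 1_H\sum_iM_i\mathbb 1_K]$ for $H\neq K$. This is symmetric and vanishes unless $H$ and $K$ are neighbors.

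Two given released copies are paired with probability
$$p_R\doteq\lfloor R/2\rfloor\Big/\binom R2\in\Big[\frac1R,\frac1{R-1}\Big].$$
So $\beta(H,K)\le q(H,K)\,B$ for $K\in N_H(a,b)$, where $B\doteq\mathbb E[r_ar_b/(R-1)\mid H]$. Terms with $r_ar_b=0$ are read as zero throughout.

*SALVO-d.* Applying Eq. (5) to $a$ and $b$ gives $B=\mathbb E[1/(1+R')]$, where $R'$ is the number of copies released from $H$ with one copy each of $a$ and $b$ deleted. Since $\delta_j\le1/2$ for $j\ge1$, the variable $R'$ stochastically dominates a Binomial$(s(H)-2,1/2)$ variable. Thus $B\le2/(s(H)-1)$.

*SALVO-e.* Fix $H$, and let $Y\doteq m-1-\sum_{e\ne a,b}t_e\ge1$. The ratio $r_ar_b/(R-1)$ is non-decreasing in $r_a,r_b\ge1$, so $B\le H(a)H(b)\,\mathbb E[1/Y]$.

For $e\ne a,b$ with $H(e)=j$, we have $1/Y\le(1+t_e)/(Y+t_e)$, and $Y+t_e$ is independent of $t_e$. Therefore
$$\mathbb E[t_e/Y]\le\mathbb E[t_e(1+t_e)]\,\mathbb E[1/Y]\le\frac{j(j+1)}{2^{j+1}}\,\mathbb E[1/Y]\le\frac j2\,\mathbb E[1/Y].$$
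Summing over $e$,
$$(m-1)\,\mathbb E[1/Y]=1+\sum_{e\ne a,b}\mathbb E[t_e/Y]\le1+\frac{m-1}2\,\mathbb E[1/Y].$$
Thus $B\le2H(a)H(b)/(m-1)$.

In both cases, applying the bound from $H$ and from $K$ and using the symmetry of $\beta$ gives $\beta\le2\alpha$. □

### A.3 The upper bound in Theorem 4.5

We need two technical lemmas.

**Lemma A.1.** *Assign a real number $y_{ij}$ to each unordered pair from $n$ points. Let $S$ be the sum over $k$ uniformly random disjoint pairs, and let $p=k/\binom n2$. Then $\operatorname{Var}S\le\kappa\,p\sum_{i<j}y_{ij}^2$, where $\kappa=1$ if $k=1$ and $\kappa=\frac{n-2}{n-3}\le2$ otherwise.*

*Proof.* The case $k=1$ is immediate, so let $2\le k\le n/2$. Put $\sigma_1=\sum_{i<j}y_{ij}$ and $\sigma_2=\sum_{i<j}y_{ij}^2$. By Cauchy-Schwarz, the sum of $y_{ij}y_{i'j'}$ over ordered choices of two disjoint pairs is
$$\sigma_1^2+\sigma_2-\sum_i\Big(\sum_{j\ne i}y_{ij}\Big)^2\le\Big(1-\frac4n\Big)\sigma_1^2+\sigma_2.$$
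Two given disjoint pairs are both chosen with probability $p'=p(k-1)/\binom{n-2}2$. From $k\le n/2$ we get $p'\le p/(n-3)$ and $p'\le p^2\frac{n-1}{n-3}$. Since $(n-1)(n-4)\le n(n-3)$,
$$\mathbb E[S^2]\le(p+p')\sigma_2+p'(1-4/n)\sigma_1^2\le\kappa p\sigma_2+(p\sigma_1)^2.$$
Finally, $\mathbb E[S]=p\sigma_1$. □

**Lemma A.2.** *Let $f$ be a statistic, and let $U$ be a square-integrable function of $(t,w,x)$ with $\mathbb E[U\mid H]=f(H)$. Suppose that $\mathbb E[FU]^2\le Q\,\mathbb E[F\cdot LF]$ for every square-integrable $F$. Then*
$$\langle f,(I-G)^{-1}f\rangle\le\mathbb E[U^2]+Q.$$

*Proof.* Given a function $h$ of $H$, let $F=(I+L)^{-1}h$. Then $\langle f,h\rangle=\mathbb E[FU]+\mathbb E[(LF)U]$. By the hypothesis and Cauchy-Schwarz,
$$\langle f,h\rangle^2\le(Q+\mathbb E[U^2])\,\mathbb E[F\cdot(L+L^2)F].$$
The last factor equals $\mathbb E[h\cdot L(I+L)^{-1}h]$, which is at most $\langle h,(I-G)h\rangle$ by Eq. (4). Now apply Eq. (2). □

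We construct $U$ and bound $\mathbb E[U^2]+Q$ in five steps.

*Step 1: the sequential flow.* Let $g=A^{-1}f$ and $\varphi(H,K)\doteq\alpha(H,K)(g(H)-g(K))$, with $\varphi(H,H)=0$. Then $\varphi$ is antisymmetric, $\sum_K\varphi(H,K)=f(H)$, and
$$\mathbb E\sum_K\frac{\varphi(H,K)^2}{\alpha(H,K)}=2\langle f,A^{-1}f\rangle,\tag{6}$$
where $K$ ranges over the neighbors of $H$. For edges $a,b$ of $H$, define
$$u(a,b)\doteq\sum_{K\in N_H(a,b)}\varphi(H,K),\qquad v(a,b)\doteq\sum_{K\in N_H(a,b)}\frac{\varphi(H,K)^2}{q(H,K)}.$$
Both vanish when $a=b$. Since $q$ sums to at most one over $N_H(a,b)$, we have $u^2\le v$.

Below, $\sum_{\{a,b\}}$ ranges over unordered pairs of different edges present in $H$, so that $\sum_{\{a,b\}}u(a,b)=f(H)$. Write $\theta_a$ for $\theta_{H(a)}$, and let $Z\doteq\sum_a1/\theta_a$, summed over the distinct edges of $H$. Thus $Z=s(H)$ for SALVO-d and $Z=m/2$ for SALVO-e. Set
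$$\Lambda\doteq\mathbb E\Big[2Z\sum_{\{a,b\}}\theta_a\theta_b\,v(a,b)\Big].$$

For $K\in N_H(a,b)$ we have $2Z\theta_a\theta_b\le8\,q(H,K)/\alpha(H,K)$. Indeed, for SALVO-d the left side is $2s(H)\le4(s(H,K)-1)$. For SALVO-e it is $\frac{4m}{H(a)H(b)}\le\frac{8(m-1)}{H(a)H(b)}$. By Eq. (6),
$$\Lambda\le16\langle f,A^{-1}f\rangle.\tag{7}$$

*Step 2: moving the flow into a frame.* Let $x'$ be obtained from $x$ by replacing one pair $(a,b)$ with another element $(c,d)$ of $T=T(a,b)$. Let $K$ be the resulting hypergraph, and define
$$\psi(x,x')\doteq\frac{\varphi(H,K)}{(1+\mathbb 1(|a|=|b|))\,p_R\,w_aw_b}.$$
Since $\mu(x)/(w_aw_b)=\mu(x')/(w_cw_d)$, the function $J(x,x')\doteq\mu(x)\psi(x,x')$ is antisymmetric within each frame.

Each $K\in N_H(a,b)$ arises from exactly $1+\mathbb 1(|a|=|b|)$ elements of $T$. Writing $(a_i,b_i)$ for pair $i$, we define
$$U\doteq\sum_{x'}\psi(x,x')=\sum_i\frac{u(a_i,b_i)}{p_R\,w_{a_i}w_{b_i}}.$$
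Let $X_a\doteq r_a/w_a$. Averaging over the pairing gives
$$W\doteq\mathbb E[U\mid H,t,w]=\sum_{\{a,b\}}X_aX_b\,u(a,b).$$
Given $H$, the $X_a$ are independent, and they have mean one by Lemma 4.4. So $\mathbb E[U\mid H]=f(H)$.

*Step 3: the energy.* For any $F$, write $\nabla F=F(x)-F(x')$. Then
$$\mathbb E[FU\mid\text{frame}]=\frac12\sum_{x,x'}J(x,x')\nabla F,\qquad\mathbb E[F\cdot LF\mid\text{frame}]=\frac12\sum_{x,x'}\frac{\min\{\mu(x),\mu(x')\}}{|T|}(\nabla F)^2.$$
Apply Cauchy-Schwarz jointly over frames and over $(x,x')$. Then use $1/\min\{\mu(x),\mu(x')\}\le1/\mu(x)+1/\mu(x')$ and the symmetry of $J^2$. This gives the hypothesis of Lemma A.2 with
$$Q\doteq\mathbb E\sum_{x'}|T|\,\psi(x,x')^2=\mathbb E\sum_i\frac{v(a_i,b_i)}{(p_R\,w_{a_i}w_{b_i})^2}=\mathbb E\sum_{\{a,b\}}\frac{r_ar_b\,v(a,b)}{p_R\,w_a^2w_b^2}.$$

We claim that
$$\mathbb E\Big[\frac{R\,r_ar_b}{w_a^2w_b^2}\;\Big|\;H\Big]\le2Z\theta_a\theta_b.$$
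For SALVO-e, this follows from $R\le m=2Z$, independence, and Lemma 4.4. For SALVO-d, Eq. (5) shows that the left side equals $\mathbb E[R'+2]\le s(H)+2\le2s(H)$, with $R'$ as in Sect. A.2. Since $1/p_R\le R$, we conclude that $Q\le\Lambda$.

*Step 4: the variance due to the pairing.* Apply Lemma A.1 to the $R$ released copies; if $R\le1$, then $U=0$. Using $u^2\le v$,
$$\mathbb E\operatorname{Var}(U\mid H,t,w)\le2\,\mathbb E\sum_{\{a,b\}}\frac{r_ar_b\,u(a,b)^2}{p_R\,w_a^2w_b^2}\le2Q\le2\Lambda.$$

*Step 5: the variance due to the release.* Expand $W$ in the independent centered variables $X_a-1$. By Lemma 4.4,
$$\operatorname{Var}(W\mid H)\le\sum_a\theta_a\Big(\sum_{b\ne a}u(a,b)\Big)^2+\sum_{\{a,b\}}\theta_a\theta_b\,u(a,b)^2.$$
Cauchy-Schwarz bounds the inner square by $(Z-1/\theta_a)\sum_{b\ne a}\theta_b\,u(a,b)^2$. Hence
$$\operatorname{Var}(W\mid H)\le\sum_{\{a,b\}}\Big(2Z-\frac1{\theta_a}-\frac1{\theta_b}+1\Big)\theta_a\theta_b\,u(a,b)^2.$$
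Every $\theta_a$ is at most $2$, so $\mathbb E\operatorname{Var}(W\mid H)\le\Lambda$.

Steps 2, 4, and 5 give $\mathbb E[U^2]\le\langle f,f\rangle+3\Lambda$. By Lemma A.2, Step 3, and Eq. (7),
$$\langle f,(I-G)^{-1}f\rangle\le\langle f,f\rangle+4\Lambda\le\langle f,f\rangle+64\langle f,A^{-1}f\rangle.\qquad\square$$

*Proof of Corollary 4.6.* By Eq. (1), $\alpha_{\rm E}=\frac m2\xi_{\rm E}$ and $\frac{s_{\min}}2\xi_{\rm D}\le\alpha_{\rm D}\le\frac{s_{\max}}2\xi_{\rm D}$ on neighbors. The Dirichlet form of the mixed chain is at least half that of either SALVO chain. Combine these facts with Eq. (2) and Thm. 4.5. Maximizing over $f$ gives the bounds on relaxation times. □

### A.4 Proof of Theorem 4.7

Trading positions $i$ and $j$ is the conditional expectation given all other edges. Let $D_{ij}$ be the complementary orthogonal projection. For a set $\mathcal M$ of $k$ disjoint pairs, these projections commute, so $\Pi_{\mathcal M}\doteq\prod_{ij\in\mathcal M}(I-D_{ij})$ is an orthogonal projection. The transition matrix $C_k$ of the $k$-Curveball chain is the average of $\Pi_{\mathcal M}$ over $\mathcal M$.

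Averaging $I-\Pi_{\mathcal M}\preceq\sum_{ij\in\mathcal M}D_{ij}$ gives $I-C_k\preceq k(I-C_1)$. This is the lower bound, which for relaxation times is due to [8].

For the upper bound, let $g=(I-C_1)^{-1}f$ and $U=\frac1k\sum_{ij\in\mathcal M}D_{ij}g$, with the state and $\mathcal M$ independent and uniform. The average of $U$ over $\mathcal M$ is $f$, and $\Pi_{\mathcal M}U=0$. So, for every $h$,
$$\langle f,h\rangle^2=\mathbb E[U\cdot(I-\Pi_{\mathcal M})h]^2\le\mathbb E[U^2]\,\langle h,(I-C_k)h\rangle.$$
Applying Lemma A.1 at each state gives
$$\mathbb E[U^2]\le\langle f,f\rangle+\frac{m-2}{m-3}\cdot\frac1k\binom m2^{-1}\sum_{i<j}\langle g,D_{ij}g\rangle=\langle f,f\rangle\Big(1+\frac{m-2}{m-3}\cdot\frac{\tau_1(f)}k\Big).$$
Equation (2) yields the upper bound.

Fu, Qin, and Wang [13, Lemma 4.1 and Thm. 5.1] prove that $t_1\le\binom m2$ for all feasible margins. For $k=\lfloor m/2\rfloor$, this gives $t_1/k\le m-1$ when $m$ is even and $t_1/k\le m$ when $m$ is odd. In both cases $t_1/(k(m-3))\le3$, so $t_k\le t_1/k+4\le m+4$.

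Finally, take the edges $\{1\}$, $\{2\}$, and $m-2$ copies of $\{1,2\}$. Only the first two edges can change, and trading them produces a uniform state. Hence $t_k=\binom m2/k\ge m-1$. □
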